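# Line limits make optimal load sharing local: an effective-resistance bound and polylogarithmic convergence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the load sharing problem of Yi, Hong and Liu, a network-flow model with strictly convex costs, generation limits and line limits. In the worst case, its exact solution requires communication across the whole grid. We consider independent random loads with bounded Fisher information, on grids with $n$ buses, bounded degrees, bounded line capacities and polynomially bounded generation ranges. With high probability, the optimal generation of every bus is determined exactly by the data in a ball around it. The radius only has to be large enough that buses farther apart have effective resistance at least $e^{C\sqrt{\log n}}$. On radial grids and on grids of subquadratic growth, $O(\log n)$ communication rounds suffice. We also prove that locality implies good conditioning. For uniformly strongly convex costs and subquadratic growth, the projected gradient dynamics converge from every feasible flow with a time constant polylogarithmic in $n$.

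**Keywords:** Distributed optimization; Load sharing; Line limits; Effective resistance; Smoothed analysis

## 1. Introduction

Distributed load sharing is meant for grids too large to be dispatched from one center. Yi, Hong and Liu [1] added transmission limits to the problem and gave a convergent peer-to-peer algorithm. They pointed to plug-and-play operation as a benefit and left the convergence rate for future work. Both issues lead to one question: how much of the grid must a bus hear from before it knows its optimal generation?

General theory gives a pessimistic answer. Exponential rates for primal–dual dynamics depend on the conditioning of the constraints [2], and worst-case communication bounds grow with the diameter [3]. Locality results give approximate solutions under a spectral gap or uniform regularity [4–6], or under interactions that are weak relative to the randomness [7]. Long, sparse grids with strong lines satisfy none of these conditions.

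We show that the line limits themselves create locality once the loads are slightly random. As in smoothed analysis [8], the costs, limits and mean loads may be chosen adversarially. The noise may be an arbitrarily small fixed fraction of the line capacity. Under the assumptions listed in the abstract, we prove the following.

1. On every graph, the probability that two buses can influence each other decays exponentially in their effective resistance, on a scale $n^{o(1)}$. This yields exact local solutions with local certificates (Theorem 4.4).
2. For strongly convex costs, exact locality implies a global quadratic growth inequality whose constant depends on the size of a ball, not of the grid (Theorem 4.6). This reverses the direction of [4–6], where conditioning implies locality.
3. A radius $O(\log n)$ suffices on trees and on graphs of subquadratic growth, and this order is sharp. On the latter graphs, with strongly convex costs, the convergence time is polylogarithmic (Section 5).

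Several ingredients come from earlier work. The reduction to minimum cuts at each price is classical [9,10]. With random loads, these cuts are ground states of a random field Ising model. Comparing noise with boundary capacity is the idea of Imry and Ma [11], made rigorous by Aizenman and Wehr [12], and we use the surface tension form due to Aizenman and Peled [13]. Exponential decay for the homogeneous Gaussian model on the square lattice was proved in [14,15], and all field levels were treated simultaneously in [16]. The use of an electrical potential is inspired by [17]. To our knowledge, the resistance bound for arbitrary graphs and mean loads, and the passage from locality to conditioning, are new.

Section 2 states the problem and Section 3 gives two algorithms. Section 4 contains the main proofs, Section 5 treats particular topologies, and Section 6 concludes.

*Notations:* $h(S)=\sum_{i\in S}h_i$. The total capacity of the lines with exactly one end in $S$ is $c(\partial S)$. The ball of $r$ hops around bus $x$ is $B_r(x)$, and $V_r=\max_x|B_r(x)|$. The effective resistance between $x$ and $y$, with unit resistance on every line, is $R(x,y)$.

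## 2. Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n\ge2$ buses and $m$ lines. Its incidence matrix $D$ is signed so that $(Dv)_i$ is the net export of bus $i$ under the flow $v$. Bus $i$ has load $d_i$ and generation $P_i$.

**Problem 1.**
$$\min_{P,v}\ \sum_i f_i(P_i)\quad\text{s.t.}\quad P=d+Dv,\quad \underline P_i\le P_i\le\overline P_i,\quad |v_l|\le c_l .$$

**Remark 2.1.** This is problem (13) of [1]. Asymmetric line limits are centered by adding constants to the loads. As in [1], there are no phase-angle constraints, so $R(x,y)$ is only a graph metric here.

**Assumption 1.** Degrees are at most $\Delta$, and $0<c_l\le c$. Each $f_i$ is strictly convex and continuously differentiable. The generation limits are finite, and we write $Q=\sum_i(\overline P_i-\underline P_i)$.

Pure load buses, with $\underline P_i=\overline P_i=0$, are allowed.

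**Assumption 2.** The loads are independent. Each has an absolutely continuous density $\rho_i$ with $\int(\rho_i')^2/\rho_i\le\sigma^{-2}$.

Examples are Gaussian loads with any means and variances at least $\sigma^2$, and suitable compactly supported laws. By Cauchy–Schwarz, $\rho_i\le\frac12\int|\rho_i'|\le1/(2\sigma)$.

Let $s_i(p)$ minimize $f_i(P)-pP$ over $[\underline P_i,\overline P_i]$. This supply function is continuous and nondecreasing, and it reaches both limits at finite prices. Define the *shortage* of a set $S$ at price $p$ by
$$g_p(S)=\sum_{i\in S}\bigl(d_i-s_i(p)\bigr)-c(\partial S).$$

Suppose Problem 1 is feasible. Then the optimal generation $P^*$ is unique. The KKT conditions give prices $\gamma_i$ with $P_i^*=s_i(\gamma_i)$, such that every optimal flow saturates each line joining unequal prices toward the higher price.

Fix an optimal flow $v^*$. The *residual* of a line in a given direction is its capacity minus its flow in that direction. Let $\operatorname{res}(S)\ge0$ be the total residual entering $S$.

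**Lemma 2.2.** *If Problem 1 is feasible, then*
$$g_p(S)=\sum_{i\in S}\bigl(s_i(\gamma_i)-s_i(p)\bigr)-\operatorname{res}(S).\tag{1}$$
*Both $\{\gamma>p\}$ and $\{\gamma\ge p\}$ maximize $g_p$.*

**Proof.** The net import of $S$ is $d(S)-P^*(S)=c(\partial S)-\operatorname{res}(S)$, which gives (1). Each of the two sets has zero entering residual, contains all positive terms of the sum, and contains no negative term. □

## 3. Distributed load sharing algorithms

Consider any function $g(S)=h(S)-c(\partial S)$ with weights $h_i$. Write $c(X,X')$ for the total capacity between disjoint sets $X$ and $X'$. Then
$$g(S\cup S')+g(S\cap S')=g(S)+g(S')+2c(S\setminus S',S'\setminus S).\tag{2}$$
For disjoint sets $A,B$ and $I\subseteq A$, define the *gain* of including $B$ by
$$Y(I)=\max_{S\cap A=I,\ B\subseteq S}g(S)-\max_{S\cap A=I,\ S\cap B=\emptyset}g(S).$$
The *tension* between $A$ and $B$ is $\kappa(A,B)=Y(A)-Y(\emptyset)$. The following facts are standard consequences of supermodularity [18].

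**Lemma 3.1.**

1. *$Y(I)$ is nondecreasing in $I$. It is nondecreasing and 1-Lipschitz in each weight, and it does not depend on the weights in $A$.*
2. *If $S\cap A$ ranges over the same nonempty family of subsets in both maxima, the resulting gain lies in $[Y(\emptyset),Y(A)]$.*
3. *$\kappa(A,B)$ is nonnegative, symmetric, and nondecreasing in $A$ and $B$. It does not depend on the weights in $A\cup B$.*

**Proof.** Let $I\subseteq I'$ and $h\le h'$. Take $S$ optimal for $(I,h)$ with $B$ included, and $S'$ optimal for $(I',h')$ with $B$ excluded. By (2),
$$g_{h'}(S\cup S')+g_h(S\cap S')\ge g_h(S)+g_{h'}(S'),$$
which proves monotonicity. Each maximum has slope in $[0,1]$ in each weight, and $h(I)$ cancels. This proves 1.

A difference of two maxima over the same family lies between the smallest and largest termwise differences. This proves 2.

The tension is the mixed difference of the four maxima with $A$ and $B$ each included or excluded, so it is symmetric. Part 2, applied to a larger set $A'\supseteq A$, gives $\kappa(A,B)\le\kappa(A',B)$. The remaining claims follow from part 1 and symmetry. □

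### 3.1. A local algorithm with a certificate

Fix a radius $r$ and a bus $x$, and put $O_x=\mathcal N\setminus B_r(x)$. With $g=g_p$, $A=O_x$ and $B=\{x\}$, set
$$a_x^-(p)=Y(\emptyset),\qquad a_x^+(p)=Y(O_x).$$
These numbers are computed by minimum cuts. They involve only the buses in $B_r(x)$ and the lines touching them. By Lemma 3.1, both $a_x^\pm+s_x$ are continuous and nonincreasing in $p$. Bus $x$ computes
$$p_x^-=\inf\{p:a_x^-(p)\le0\},\qquad p_x^+=\sup\{p:a_x^+(p)\ge0\},\qquad P_x^\pm=s_x(p_x^\pm),\tag{3}$$
where infinite prices are allowed. If message size is unrestricted, this takes $r$ rounds of communication between neighbors.

**Definition 3.2.** Bus $x$ is *undecided* at price $p$ if $a_x^-(p)\le0\le a_x^+(p)$ and $a_x^-(p)<a_x^+(p)$. An instance is *$r$-local* if no bus is undecided at any price.

This definition does not require feasibility.

**Lemma 3.3.** *If Problem 1 is feasible, then $P_x^-\le P_x^*\le P_x^+$. If it is also $r$-local, then $P_x^-=P_x^*=P_x^+$ and $a_x^+(\gamma_x)=0$ for every $x$.*

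**Proof.** At $p=\gamma_x$, Lemma 2.2 gives one maximizer containing $x$ and one omitting it. Lemma 3.1(2) therefore gives $a_x^-(\gamma_x)\le0\le a_x^+(\gamma_x)$. Hence $p_x^-\le\gamma_x\le p_x^+$, which proves the first claim.

For every finite $p\in[p_x^-,p_x^+]$ we have $a_x^-(p)\le0\le a_x^+(p)$. In an $r$-local instance both functions must vanish on this interval. Since $a_x^-+s_x$ is nonincreasing, $s_x$ is constant there. □

**Remark 3.4.** The equality $P_x^-=P_x^+$ is a certificate that bus $x$ can check itself. It also gives exact plug-and-play operation. Once it holds, no change to the buses and lines lying wholly outside $B_r(x)$ can alter $P_x^*$, provided the problem stays feasible.

### 3.2. Gradient dynamics

Let $\Omega$ be the polytope of feasible flows, with normal cone $N_\Omega$, and let $F(v)=\sum_if_i(d_i+(Dv)_i)$. Consider
$$\dot v\in-\nabla F(v)-N_\Omega(v),\qquad v(0)\in\Omega.\tag{4}$$
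This system has a unique absolutely continuous solution, which stays in $\Omega$ [19]. It does not use the radius $r$.

**Remark 3.5.** While no generation limit is active, (4) is a peer-to-peer rule. A line $l$ from $i$ to $j$ follows $\dot v_l=f_j'(P_j)-f_i'(P_i)$, stopped at $\pm c_l$. Active generation limits couple the lines at saturated buses. Algorithm (3) is local whether or not such limits are active.

## 4. The locality and convergence analysis

### 4.1. Locality

A *reduced problem* is a function $g$ on an induced subgraph of $\mathcal G$ whose weights are the loads plus arbitrary constants. Each $g_p$ is a reduced problem. Fixing a bus inside or outside $S$ produces another one: delete the bus and add $c_l$ or $-c_l$ to the weights of its neighbors.

Let $\pi(x,y)$ be the supremum of $\Pr[\kappa(\{x\},\{y\})>0]$ over all reduced problems containing $x$ and $y$.

Given disjoint $A,B$, let $S^1$ maximize $g$ with both sets included, and let $S^0$ maximize it with both excluded. These maximizers are almost surely unique, and then (2) gives $S^0\subseteq S^1$. Put $Z=S^1\setminus S^0$.

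**Lemma 4.1.** *In every reduced problem the following hold.*

1. *If $A\subseteq U$ and $U\cap B=\emptyset$, then $\kappa(A,B)\le2c(Z\cap U,Z\setminus U)$.*
2. *For $x\notin A$, $\Pr[\kappa(A,\{x\})>0]\le\sum_y\pi(x,y)$, where the sum runs over those $y\in A$ with a neighbor outside $A$.*

**Proof.** The set $S^0\cup(Z\cap U)$ includes $A$ and excludes $B$, while $S^0\cup(Z\setminus U)$ does the opposite. Applying (2) to these two sets proves 1.

For 2, write $Y(A)-Y(\emptyset)$ as a telescoping sum, adding the buses of $A$ in a fixed order. The term for $y$ is the tension between $x$ and $y$ in the reduced problem where the rest of $A$ is fixed. It vanishes if $y$ is isolated in that problem. □

For $\varphi:\mathcal N\to\mathbb R$, a line $ij$ *crosses* level $t$ if $\varphi_i\le t<\varphi_j$. Its *drop* is $\varphi_j-\varphi_i$. We call $\varphi$ an *$(R,w)$-potential* for $x,y$ if $\varphi_x=0$, $\varphi_y=R$, and each level $t\in[0,R)$ is crossed by at most $w$ lines, whose drops sum to at most 1. These properties survive the deletion of other buses.

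The voltage of a unit current between $x$ and $y$ is an $(R(x,y),m)$-potential, because the total current across each level is 1. Define
$$\ell_0=\max\{2,\ 8\Delta c^2/\sigma^2\},\qquad \ell(w)=\ell_0\,9^{\,1+\sqrt{\log_3(3w)}}.$$
The next lemma is the key estimate.

**Lemma 4.2.** *Under Assumptions 1 and 2, if $x,y$ have an $(R,w)$-potential, then*
$$\pi(x,y)\le3^{-\lfloor R/\ell(w)\rfloor}.$$

**Proof.** Fix a reduced problem. For $0\le a<b\le R$, put
$$\kappa_{a,b}=\kappa(\{\varphi\le a\},\{\varphi\ge b\}),\qquad k_{a,b}=\lceil\kappa_{a,b}/(2c)\rceil .$$
Let $K(L)$ be the supremum of $\mathbb E\,k_{a,a+L}$ over $0\le a\le R-L$. Lemma 4.1(1) gives $K(L)\le w$. We claim that
$$K(3L)\le\sqrt{\ell_0/L}\;K(L)\qquad(2\le L\le R/3).\tag{5}$$
To prove this, take
$$A=\{\varphi\le a\},\qquad B=\{\varphi\ge a+3L\},\qquad W=\{a+L\le\varphi\le a+2L\},$$
and let $Z$ be the set defined above for $A,B$.

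*Step 1: a large tension forces $Z$ to be large.* Let $J=(a+L+1,a+2L)$, and let $\lambda_l$ be the length of the set of levels in $J$ crossed by line $l$. Let $\theta_i$ be the sum of $\lambda_l$ over the lines whose lower end is $i$. A crossing line has drop at most 1, so $\theta$ is supported in $W$. Since $\lambda_l$ is at most the drop of $l$,
$$\|\theta\|^2\le\Delta\sum_l\lambda_l^2\le\Delta\int_J\ \sum_{l\text{ crosses }t}\operatorname{drop}(l)\,dt\le\Delta(L-1).\tag{6}$$
Apply Lemma 4.1(1) with $U=\{\varphi\le t\}$. It shows that every $t\in J$ is crossed by at least $k_{a,a+3L}$ lines with both ends in $Z$. Integrating over $J$ gives
$$\theta(Z)\ge(L-1)\,k_{a,a+3L}.\tag{7}$$

*Step 2: the noise forces $Z$ to be small.* Let $H=g(S^1)-g(S^0)$. This is a Lipschitz function of the loads, and $\partial H/\partial d_i=\mathbf 1_{i\in Z}$ almost everywhere. Moreover, $H$ is the gain of including $A$ with $B$ excluded, plus the gain of including $B$ with $A$ included.

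Apply Lemma 3.1(2) to the first gain, with $\{\varphi\ge a+L\}$ as the constrained set. That gain lies in an interval of length $\kappa'=\kappa_{a,a+L}$ whose endpoints do not depend on the loads in $W$. Using $\{\varphi\le a+2L\}$ instead, the second gain lies in such an interval of length $\kappa''=\kappa_{a+2L,a+3L}$.

Condition on the loads outside $W$. Then $\kappa'$ and $\kappa''$ are fixed, and $|H-H_0|\le(\kappa'+\kappa'')/2$ for a constant $H_0$. The scores $\xi_i=-\rho_i'(d_i)/\rho_i(d_i)$ are independent and centered, with variances at most $\sigma^{-2}$. Integration by parts in the loads of $W$ gives
$$\mathbb E_W\,\theta(Z)=\mathbb E_W\Bigl[(H-H_0)\sum_i\theta_i\xi_i\Bigr]\le\frac{\kappa'+\kappa''}{2}\cdot\frac{\|\theta\|}{\sigma}.$$
Taking expectations and using (6) and (7),
$$\mathbb E\,k_{a,a+3L}\le\frac{2c\sqrt\Delta}{\sigma\sqrt{L-1}}\,K(L).$$
Since $L-1\ge L/2$, this proves (5).

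*Step 3: iteration.* We may assume $R\ge\ell(w)$. Put $j=\lfloor2+2\sqrt{\log_3(3w)}\rfloor$ and $L_*=3^j\ell_0\le\ell(w)$. Iterating (5) from $L=\ell_0$ gives
$$K(L_*)\le w\,3^{-j(j-1)/4}\le1/3 .$$
As $k_{a,b}$ is an integer, each slab of length $L_*$ has positive tension with probability at most $1/3$.

By Lemma 3.1(3), $\kappa(\{x\},\{y\})>0$ forces $\kappa_{iL_*,(i+1)L_*}>0$ for all $0\le i<\lfloor R/L_*\rfloor$. These tensions depend on disjoint sets of loads, so they are independent. The bound follows. □

Locality concerns all prices at once. The next lemma reduces it to a single price.

**Lemma 4.3.** *Let $\kappa_p=a_x^+(p)-a_x^-(p)$. Under Assumptions 1 and 2,*
$$\Pr[x\text{ is undecided at some price}]\le\frac{Q+c\Delta}{\sigma}\,\sup_p\Pr[\kappa_p>0].$$

**Proof.** Condition on all loads except $d_x$. Parametrize prices by the total supply $q=\sum_is_i(p)$, which ranges over an interval $[q_0,q_1]$ of length $Q$. The value of $q$ determines every $s_i(p)$.

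By Lemma 3.1, we can write $a_x^\pm=d_x-b^\pm(q)$, where $b^+\le b^-$ are nondecreasing, 1-Lipschitz, and do not depend on $d_x$. Let $E=\{q:b^+(q)<b^-(q)\}$.

If $x$ is undecided, then $b^+(q)\le d_x\le b^-(q)$ for some $q\in E$. There are three cases.

- If $d_x=b^-(q)$, then $d_x\in b^-(E)$.
- If $d_x<b^-(q)$ and $d_x\le b^+(q_1)$, then $d_x=b^+(q')$ for some $q'\ge q$. Since $b^-(q')>d_x$, we have $q'\in E$, so $d_x\in b^+(E)$.
- Otherwise $d_x\in(b^+(q_1),b^-(q_1))$. This interval is empty unless $q_1\in E$, and its length is at most $2c\Delta$ by Lemma 4.1(1).

Thus $d_x$ lies in a set of measure at most $2|E|+2c\Delta\mathbf 1_{q_1\in E}$. Its density is at most $1/(2\sigma)$. Taking expectations and applying Fubini's theorem completes the proof. □

We can now state the main result. Put
$$\Gamma=\frac{n^2(Q+c\Delta)}{\sigma},\qquad R_r=\min\{R(x,y):y\notin B_r(x)\},$$
with $\min\emptyset=\infty$.

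**Theorem 4.4.** *Under Assumptions 1 and 2, for every graph and every radius $r$,*
$$\Pr[\text{the instance is not }r\text{-local}]\le\Gamma\,3^{-\lfloor R_r/\ell(m)\rfloor}.$$
*Outside this event, algorithm (3) returns and certifies the exact optimal generation at every bus, whenever Problem 1 is feasible.*

**Proof.** We have $\kappa_p=\kappa(O_x,\{x\})$ in the reduced problem $g_p$. Lemmas 4.3 and 4.1(2), with a union bound over $x$, give
$$\Pr[\text{not }r\text{-local}]\le\Gamma\max_{x,\ y\notin B_r(x)}\pi(x,y).\tag{8}$$
Apply Lemma 4.2 to the unit-current voltage, and then Lemma 3.3. □

If $\Delta$ and $c/\sigma$ are fixed and $Q/\sigma$ is polynomial in $n$, then $R_r\ge e^{C\sqrt{\log n}}$, for a suitable constant $C$, makes the failure probability at most $1/n$.

### 4.2. Convergence

This subsection is deterministic. We first show that, in a local instance, spare capacity along a long path forces a price difference.

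**Lemma 4.5.** *Let the instance be feasible and $r$-local. Suppose a path from $x$ to some $y\in O_x$ has residual at least $\varepsilon>0$ on every line, for some optimal flow. Then $\delta=\gamma_x-\gamma_y\ge0$, and*
$$\varepsilon\le\sum_{i\in B_r(x)}\bigl(s_i(\gamma_x)-s_i(\gamma_x-\delta)\bigr).\tag{9}$$

**Proof.** Prices cannot increase in a direction of positive residual. Hence $\delta\ge0$, and the path lies in $U=\{\gamma\ge\gamma_x-\delta\}$.

Let $p=\gamma_x$, and let $S$ maximize $g_p$ among the sets containing $O_x$ but not $x$. A line entering $S\cup U$ either enters $U$, and then has zero residual, or enters $S$. Some line of the path enters $S$, and it does not enter $S\cup U$. Therefore
$$\operatorname{res}(S\cup U)\le\operatorname{res}(S)-\varepsilon .$$
Also, $U\setminus S\subseteq B_r(x)$, and $s_i(\gamma_i)\ge s_i(\gamma_x-\delta)$ on $U$. By (1), $g_p(S\cup U)-g_p(S)$ is at least $\varepsilon$ minus the right side of (9). This difference is at most $a_x^+(\gamma_x)$, which is zero by Lemma 3.3. □

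**Theorem 4.6.** *Suppose Assumption 1 holds, every $f_i$ is $\mu$-strongly convex, and the instance is feasible and $r$-local. Let $\Omega^*$ be the set of optimal flows, $F^*$ the optimal cost, and $\nu=\mu/(4\Delta V_r^3)$. Then*
$$F(v)-F^*\ge\nu\operatorname{dist}(v,\Omega^*)^2\qquad\text{for all }v\in\Omega.\tag{10}$$
*Every solution of (4) satisfies*
$$\operatorname{dist}(v(t),\Omega^*)\le e^{-\nu t}\operatorname{dist}(v(0),\Omega^*),\qquad \max_i|P_i(t)-P_i^*|\le2c\sqrt{\Delta m}\,e^{-\nu t}.$$

**Proof.** Write $V=V_r$. Let $v^*$ be the optimal flow nearest to $v$, and put $u=v-v^*$. Orient each line with $u_l\ne0$ along $u$. Its residual under $v^*$ is then at least $|u_l|$, so its price drop $\delta_l$ is nonnegative. Since $P_i^*$ minimizes $f_i(P)-\gamma_iP$ over its interval, strong convexity gives
$$F(v)-F^*\ge\gamma^TDu+\frac\mu2\|Du\|^2=\sum_l\delta_l|u_l|+\frac\mu2\|Du\|^2.\tag{11}$$

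The flow $u$ has no directed cycle. Otherwise, adding a small circulation to $v^*$ would give an optimal flow closer to $v$. Hence $u$ decomposes into paths, and those ending at bus $i$ have total weight at most $|(Du)_i|$.

Let $\phi_x$ be the total outflow of $u$ at $x$, and follow the paths onward from $x$. Those that stay in $B_r(x)$ have total weight at most $\sum_{i\in B_r(x)}|(Du)_i|$.

Stop each of the other paths at its first exit from $B_r(x)$. Together they form a flow from $x$ to $O_x$, dominated by $u$ and supported on at most $\Delta V$ lines. Decompose this flow again into at most $\Delta V$ paths, with weights $\varepsilon_j$ and total price drops $\delta^{(j)}$.

Each $s_i$ is $1/\mu$-Lipschitz, so Lemma 4.5 gives $\varepsilon_j\le V\delta^{(j)}/\mu$. Consequently,
$$\Bigl(\sum_j\varepsilon_j\Bigr)^2\le\Delta V\sum_j\varepsilon_j^2\le\frac{\Delta V^2}{\mu}\sum_j\varepsilon_j\delta^{(j)}\le\frac{\Delta V^2}{\mu}\sum_{l:\ \operatorname{tail}(l)\in B_r(x)}\delta_l|u_l| .$$
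Combining the two kinds of paths,
$$\phi_x^2\le2V\sum_{i\in B_r(x)}(Du)_i^2+\frac{2\Delta V^2}{\mu}\sum_{l:\ \operatorname{tail}(l)\in B_r(x)}\delta_l|u_l| .$$
Each bus belongs to at most $V$ balls. Summing over $x$ and using (11),
$$\|u\|^2\le\sum_x\phi_x^2\le2V^2\|Du\|^2+\frac{2\Delta V^3}{\mu}\sum_l\delta_l|u_l|\le\frac{F(v)-F^*}{\nu}.$$
This proves (10).

Along (4), convexity gives, for almost every $t$,
$$\frac{d}{dt}\,\frac12\operatorname{dist}(v,\Omega^*)^2=(v-v^*)^T\dot v\le F^*-F(v)\le-\nu\operatorname{dist}(v,\Omega^*)^2 .$$
Gronwall's inequality yields the first bound. The second follows from $\operatorname{dist}(v(0),\Omega^*)\le2c\sqrt m$ and $|(Du)_i|\le\sqrt\Delta\,\|u\|$. □

## 5. Application to grid topologies

### 5.1. Logarithmic radius

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, together with one of the following conditions.*

- *(a) The grid is a tree.*
- *(b) $V_r\le C_0r^\alpha$ for all $r\ge1$, where $0<\alpha<2$.*
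- *(c) The grid is a two-dimensional square torus with identical generators, capacities $c_l=c$, and identically distributed Gaussian loads of variance $\sigma^2$.*

*There is a constant $C$, depending only on $\Delta$ and $c/\sigma$, and in case (b) on $C_0$ and $\alpha$, such that for every $\eta\in(0,1)$ the instance is $r$-local with probability at least $1-\eta$, where*
$$r=\lceil C\log(3+\Gamma/\eta)\rceil .$$
*In case (a), $C=O(1+\Delta c^2/\sigma^2)$.*

*On this event, if Problem 1 is feasible, algorithm (3) is exact after $r$ rounds. If the costs are also $\mu$-strongly convex, then in cases (b) and (c) the dynamics (4) bring every generator within $\varepsilon$ of its optimum in time*
$$O\bigl(\mu^{-1}r^{3\alpha}\log(2+cn/\varepsilon)\bigr),$$
*where $\alpha=2$ in case (c).*

**Proof.** (a) On a tree, resistance equals hop distance, and each level of the unit-current voltage is crossed by one line. Apply (8) and Lemma 4.2 with $\ell(1)=81\ell_0$.

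(b) Let $\pi_r$ be the maximum of $\pi(x,y)$ over pairs at distance at least $r$, or zero if there is no such pair. For such a pair, let $w_j$ count the lines between the spheres of radii $j$ and $j+1$ around $x$. Then $\sum_{j<r}w_j\le\Delta C_0r^\alpha$.

Give a bus at distance $k$ from $x$ the value $\varphi=\sum_{j<\min(k,r)}1/w_j$. By Cauchy–Schwarz, this is an $(R,w)$-potential with
$$R\ge\frac{r^{2-\alpha}}{\Delta C_0},\qquad w\le\Delta C_0r^\alpha .$$
Since $\ell(w)=r^{o(1)}$, Lemma 4.2 shows that $\pi_r$ decays faster than every power of $r$, uniformly over these grids.

Now let $x,y$ be at distance at least $2r$. If their tension is positive, each has positive tension with the complement of its own ball of radius $r-1$. These balls are disjoint, so the two events are independent. Lemma 4.1(2) gives
$$\pi_{2r}\le(C_0r^\alpha\pi_r)^2 .$$
Thus $z_r=4^\alpha C_0^2r^{2\alpha}\pi_r$ satisfies $z_{2r}\le z_r^2$. Choose $r_1$, depending only on the stated parameters, with $z_{r_1}\le1/2$. Since $\pi_r$ is nonincreasing, $\pi_r\le2^{-r/(2r_1)}$ for all $r\ge r_1$. Now apply (8).

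(c) We use Theorem 1.1 of [15] at zero temperature. In our notation it states that, on the square lattice with these data and balls of radius $j-1$,
$$\Pr[a_y^-(p)\le0\le a_y^+(p)]\le C_1e^{-j/C_1},$$
where $C_1$ depends only on $c/\sigma$, and in particular not on $p$.

We may assume that $r\ge4$ and that $r$ is below the diameter. Take $j=\lfloor r/4\rfloor$, so that balls of radius $j$ are lattice balls. If $\kappa(\{x\},O_x)>0$, Lemma 4.1(1) with $U=B_j(x)$ gives a bus $y\in Z$ at distance $j$ from $x$. The ball $B_{j-1}(y)$ avoids both $x$ and $O_x$, so Lemma 3.1(2) implies the displayed event at $y$. A union bound and Lemma 4.3 bound the failure probability by $\Gamma C_1e^{-j/C_1}$.

The algorithmic claims follow from Lemma 3.3 and Theorem 4.6. □

### 5.2. Example

**Example 5.2.** Take a path of $n$ buses with costs $f_i(P)=P^2/2$, equal capacities, and inactive generation limits. It shows that both line limits and randomness are needed, and that the radius in case (a) has the right order.

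*Without line limits.* Every generator produces the average load. An end bus therefore needs $n-1$ rounds to find its exact output, even for Gaussian loads. The dynamics (4) become $\dot P=-DD^TP$, whose slowest nonzero rate is $2-2\cos(\pi/n)\le\pi^2/n^2$.

*Without randomness.* Start from equal loads and increase the load at one end by $c$. No line saturates, and every output changes by $c/n$. The other end again needs $n-1$ rounds.

*With both.* Let the loads be independent and Gaussian with common mean $\bar d$ and variance $\sigma^2$, and take $p=\bar d$. Consider an interior window of $2r+1$ buses in which all partial sums of $d_i-\bar d$ lie in $(-c,c)$. Every subinterval then has total weight in $(-2c,2c)$. The unique maximizer omits the whole window when the exterior is excluded, and contains it when the exterior is included. Hence the central bus is undecided.

Embed the partial sums in a Brownian motion $X_t$ of variance $\sigma^2t$. Stopping the martingale $\cos(\pi X_t/2c)\,e^{\pi^2\sigma^2t/(8c^2)}$ when $|X_t|=c$ shows that the window has this property with probability at least
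$$e^{-\pi^2\sigma^2(2r+1)/(8c^2)}.$$
This is at least $n^{-1/2}$ when $2r+1\le4c^2\log n/(\pi^2\sigma^2)$. There are $\lfloor n/(2r+3)\rfloor$ disjoint windows, so with probability tending to one the instance is not $r$-local. For fixed $c\ge\sigma$ and polynomially bounded $Q/\sigma$, the smallest radius of locality is therefore of order $(c/\sigma)^2\log n$.

## 6. Conclusions

In the network-flow model of load sharing, line limits and independent random loads together confine the influence between buses, on a scale measured by effective resistance. This gives exact, locally certified dispatch in logarithmically many rounds on radial grids and on grids of subquadratic growth. On the latter grids, with strongly convex costs, it also gives gradient dynamics with polylogarithmic convergence time.

The resistance bound gives no useful radius on full two-dimensional meshes, where we treated only homogeneous data by means of [15]. It also gives none on three-dimensional tori, where Theorem 1.2 of [16] shows that most buses share one price for identical quadratic costs and weak Gaussian noise. Our rate concerns the dynamics (4), not the primal–dual dynamics of [1]. Phase-angle constraints, and whether $\ell(m)$ can be made polylogarithmic, are natural next questions.
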